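# Finite Computation of ε-Directional Stationary Points of Two-Stage Stochastic Programs with Implicitly Convex-Concave Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first-stage decision enters both the costs and the constraints of the second stage, the recourse function is generally nonconvex and nonsmooth, but it is often the diagonal of a convex-concave function. We show that this structure suffices to compute, with work bounded in advance, a point at which every feasible unit directional derivative of the true expected objective is at least $-\varepsilon$. We assume a compact convex first-stage set in dimension $n$ and a uniformly Lipschitz convex-concave lifting. The distribution is arbitrary. The method succeeds with high probability using $\mathrm{poly}(n)\,\tilde O(\varepsilon^{-2})$ samples and, for fixed $n$, $\tilde O(\varepsilon^{-(n-1)/2})$ exactly solved convex subproblems. It needs neither a difference-of-convex decomposition nor uniform convergence of sampled subdifferentials, which can fail. For linearly bi-parameterized quadratic recourse, $n$ can be replaced in the exponent by the rank $r$ of the cost parameterization. For fixed $r$ and a fixed Lipschitz bound, rational finite-scenario instances then take time $\varepsilon^{-(r-1)/2}$ times a polynomial in the input size. The sample exponent is optimal. Under the strong exponential time hypothesis, so is the time exponent for every $r\ge2$.

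**Key words.** two-stage stochastic programming, directional stationarity, convex-concave functions, complexity

**AMS subject classifications.** 90C15, 90C26, 90C60

## 1. Introduction

Most algorithms for two-stage stochastic programs rest on convexity of the recourse function. Convexity is usually lost when a first-stage decision, such as a price, changes the second-stage costs as well as the second-stage constraints. Liu, Cui, Pang, and Sen [16] studied such *bi-parameterized* programs. They observed that the recourse function becomes convex-concave once the two occurrences of the first-stage variable are separated. On this basis they defined generalized critical points and gave a sampling algorithm whose accumulation points are of that kind.

Their stated ideal was a method that provably approximates a *directional* stationary point, the sharpest first-order solution concept. They obtained such points under a range condition which, for linear recourse, forces the costs to be independent of the first stage. This paper shows that the convex-concave structure, with Lipschitz bounds, is enough to compute approximately directional stationary points. It also determines how the cost of doing so depends on the accuracy.

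## 2. The setting and literature review

We consider

$$\underset{x\in X}{\text{minimize}}\quad \zeta(x)\triangleq\varphi(x)+\mathbf E\,[\psi(x,\tilde\xi)].\tag{2.1}$$

The principal example is the recourse function of [16],

$$\psi(x,\xi)=\min_{y\in\mathbb R^{n_2}}\Big\{[f(\xi)+G(\xi)x]^\top y+\tfrac12y^\top Qy\ \Big|\ A(\xi)x+Dy\ge b(\xi)\Big\},\tag{2.2}$$

which has $\ell$ constraints. We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $C(c,R)$ for the cube $\{x:\|x-c\|\le R\}$. Lipschitz constants, distances, and diameters refer to $\|\cdot\|$ unless stated otherwise. Constants in $O(\cdot)$ are absolute, those in $O_r(\cdot)$ depend only on $r$, and $\tilde O$ hides logarithms.

We always assume (A), together with either (B) or (C).

**(A)** *The set $X\subset\mathbb R^{n_1}$ is nonempty, compact, and convex, and $\varphi$ is convex and Lipschitz on $X$.*

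**(B)** *We have $\psi(x,\xi)=\bar\psi(x,x,\xi)$, where $\bar\psi(x,z,\xi)$ is defined for $x,z\in X$ and is integrable in $\xi$. Almost surely, $\bar\psi$ is convex in $x$ and concave in $z$, and $\varphi(x)+\bar\psi(x,z,\xi)$ is $L$-Lipschitz in each of $x$ and $z$.*

**(C)** *The function $\psi$ is given by (2.2) and is almost surely finite on $X$. The matrix $Q$ is symmetric positive semidefinite, and $f,G,A,b$ are essentially bounded. Moreover $G(\xi)=G_0(\xi)\Pi$, where $G_0$ is essentially bounded and $\Pi\in\mathbb R^{r\times n_1}$ satisfies $\|\Pi x\|\le\|x\|$.*

Assumption (B) is a Lipschitz form of implicit convexity-concavity [3, 16]. It allows nonlinear second stages such as those in [15]. Assumptions (A) and (C) are the basic assumptions of [16], since $\Pi=I$ is always permitted. If only $r$ first-stage variables appear in the costs, $\Pi$ can select them. The pricing example of [16] has $r=1$.

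We call $x\in X$ **$\varepsilon$-d-stationary** if

$$\zeta'(x;x'-x)\ge-\varepsilon\|x'-x\|\qquad\text{for all }x'\in X.\tag{2.3}$$

For $\varepsilon=0$ this is directional stationarity. Condition (2.3) concerns the true objective at the point $x$ itself. It can fail at generalized critical points, as $\min\{xy:-1\le y\le1\}$ shows at $x=0$. It can also fail arbitrarily close to a global minimizer. Thus approximate global optimization does not deliver it.

Earlier work points to two obstacles. The first is computational. The methods of [15, 16] yield generalized critical points in the limit. The function (2.2) is a difference of convex (dc) functions [19], but the decomposition in [19] is unsuitable for computation. Directional stationarity has been obtained for explicitly decomposed dc programs [5, 13, 20] and through random directions [8]. We know of no earlier bound on the work needed to reach (2.3) that is uniform over the instances satisfying (B) or (C). For general Lipschitz functions, even getting near an approximately stationary point is intractable in high dimension [12]. Testing stationarity of piecewise affine functions is also hard [25, 28].

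The second obstacle is statistical. Sampled subdifferentials need not converge uniformly, even for convex functions of two variables [23], although they do under definability assumptions [24]. A minimizer of a convex sample average can violate (2.3) at every sample size [1]. For convex problems, Areces, Duchi, and Sommers [1] overcame this difficulty with an asymptotic guarantee, under moment assumptions weaker than our uniform Lipschitz bound.

This paper makes three contributions.

1. Under (A) and (B), we reach (2.3) with high probability using $\mathrm{poly}(n_1)\,\tilde O((L/\varepsilon)^2)$ samples and, for fixed $n_1$, $\tilde O((L/\varepsilon)^{(n_1-1)/2})$ convex subproblems (Theorem 5.5). In particular, this gives a finite-sample bound for the problem of [1] with uniformly Lipschitz losses on a compact set.
2. Under (A) and (C), for fixed $r$, the number of subproblems is $\tilde O((L/\varepsilon)^{(r-1)/2})$, where $L$ is the Lipschitz bound in Theorem 5.6. This number has no other dependence on the data.
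3. For rational finite-scenario instances, the same exponent holds for running time, and it is optimal under the strong exponential time hypothesis (Theorems 6.1 and 6.2).

A *convex subproblem* is a convex minimization or convex-concave saddle-point problem formed from a sample average of the lifted function and explicit convex terms. As in [16], subproblems are solved exactly. Ties are broken measurably. The algorithm is given the Lipschitz bound, a point of $X$, and a positive bound $\Delta\ge\operatorname{diam}X$.

## 3. The combined TCS approach

The method combines trapping (T), cutting planes (C), and sampling (S). We describe it for a normalized problem, to which (2.1) is reduced in subsection 5.4.

Let $\mathcal H$ be the class of functions on $\mathbb R^r\times\mathbb R^r$ that are convex in the first argument, concave in the second, and 1-Lipschitz in each. We can sample an integrable random function $h(\cdot,\cdot,\xi)\in\mathcal H$, whose mean is denoted by $h$. The objective

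$$F(x)\triangleq h(x,x)$$

is 2-Lipschitz. We are given a *starting cube* $C(c^0,\rho^0/2)$ on whose boundary $F\ge F(c^0)$. Throughout, $\gamma\in(0,\frac12)$ is a small parameter.

### 3.1. Sampling and convexification

A *model* $\hat h\in\mathcal H$ is the average of $N$ fresh samples. We put $\hat F(x)=\hat h(x,x)$. The model is *accurate at $z$* if

$$\big|(\hat h-h)(x,u)-(\hat h-h)(z,z)\big|\le\gamma\max\{\|x-z\|,\|u-z\|\}\quad\text{for all }x,u.\tag{3.1}$$

Lemma 5.1 shows that this is likely when $z$ is independent of the samples.

The next lemma is a saddle-function version of a familiar device in low-rank quadratic programming [27].

**Lemma 3.1.** *Let $P$ be a nonempty compact convex subset of a hyperplane $\{x_i=\alpha\}$, of diameter at most $2\rho$. Let $\omega$ be a finite convex function. Then $O_r(\gamma^{-(r-1)/2})$ convex subproblems suffice to minimize $\hat F+\omega$ over $P$ to within $\gamma\rho/2$.*

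*Proof.* For $w$ in the hyperplane, define

$$M_w(x)=\max_{u:\,u_i=\alpha}\Big[\hat h(x,u)-\frac{|u-w|^2}{2\rho}\Big]+\frac{|x-w|^2}{2\rho}.$$

This function is convex, and taking $u=x$ shows that $M_w\ge\hat F$ on $P$.

Let $x^*$ minimize $\hat F+\omega$ on $P$. Let $q$ be a supergradient of $\hat h(x^*,\cdot)$ at $x^*$, with its $i$th entry replaced by zero. Concavity gives

$$M_w(x^*)\le\hat F(x^*)+|w-(x^*-\rho q)|^2/(2\rho).$$

The point $x^*-\rho q$ lies in a known $(r-1)$-dimensional cube of side $4\rho$. Minimize $M_w+\omega$ over $P$ for each $w$ in a Euclidean $\rho\sqrt\gamma$-net of that cube, and keep the best result. ∎

### 3.2. Trapping

Let $V\subset\mathbb R^r$ be an affine subspace, with direction space $V_0=V-V$. A *trap in $V$* is a quadruple $(B,c,\rho,t)$ in which $B$ is an axis-parallel box of diameter at most $\rho$, $c\in V\cap B$, $t\ge0$, and

$$F(x)+t\|x-c\|\ge F(c)+4\gamma\rho\qquad\text{for all }x\in V\cap\partial B.\tag{3.2}$$

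We call $c$ the pivot, $\rho$ the size, and $t$ the level. Note that (3.2) forces $c\in\operatorname{int}B$. Traps were introduced for smooth functions in [2, 10]. The following step, which we call a *zoom*, adapts their construction.

**Lemma 3.2.** *Let $(B,c,\rho,t)$ be a trap in $V$.*

(a) *Given a model accurate at $c$, $O_r(\gamma^{-(r-1)/2})$ convex subproblems produce a trap $(B',c',\rho/2,t+30\gamma)$ with $B'\subset B$ and $F(c')+t\|c'-c\|\le F(c)+\gamma\rho$.*

(b) *Suppose $t\le1$, and let $c'$ be the pivot after any number of such zooms. Then $F(c')\le F(c)+2\gamma\rho$. Every $z\in V$ with $\|z-c'\|\le\gamma\rho/3$ satisfies*

$$V\cap C(z,\gamma\rho/4)\subset\operatorname{int}B,\qquad F(x)+t\|x-z\|\ge F(z)\ \text{ for }x\in V\cap\partial B.\tag{3.3}$$

*Proof.* (a) Put $\Phi=F+t\|\cdot-c\|$ and $\hat\Phi=\hat F+t\|\cdot-c\|$. At most $7r$ hyperplanes of the coordinate grid of mesh $\rho/6$ meet $B$. Let $U$ consist of $c$ and the points of $V\cap B$ on these hyperplanes. Lemma 3.1 gives $c'\in U$ with

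$$\hat\Phi(c')\le\hat\Phi(c),\qquad\hat\Phi(c')\le\min_U\hat\Phi+\gamma\rho.$$

By (3.1), $\Phi(c')\le\Phi(c)+\gamma\rho$ and $\Phi(c')\le\min_U\Phi+3\gamma\rho$.

Let $B'$ be the intersection of $B$ with a block of $3^r$ grid cells whose central cell contains $c'$. For $x\in V\cap\partial B'$,

$$F(x)+t\|x-c'\|-F(c')\ge\Phi(x)-\Phi(c').$$

If $x\in\partial B$, the right side is at least $3\gamma\rho$. Otherwise $x\in U$, the right side is at least $-3\gamma\rho$, and $\|x-c'\|\ge\rho/6$. In both cases, raising the level by $30\gamma$ gives the required margin $2\gamma\rho$.

(b) Summing over the zooms gives $F(c')+t\|c'-c\|\le F(c)+2\gamma\rho$. With (3.2), this yields

$$F(x)+t\|x-c'\|\ge F(c')+2\gamma\rho\qquad\text{on }V\cap\partial B.$$

Since $F$ is 2-Lipschitz, such points are at least $2\gamma\rho/3$ from $c'$. Replacing $c'$ by $z$ costs at most $\gamma\rho$ in the inequality. Both parts of (3.3) follow. ∎

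### 3.3. Cutting planes and the algorithm

No bounded number of zooms will land exactly on a kink, as (2.3) may require. We therefore also search in a space of multipliers, where a kink occupies a large set. The algorithm maintains a polytope $K\subset V_0$ in that space. To *reset* $K$ means to make it the cube $[-3,3]^{\dim V}$ in orthonormal coordinates of $V_0$.

**The TCS Algorithm**

- **(Initialization)** Set $V=\mathbb R^r$, reset $K$, and take the trap $(C(c^0,\rho^0/2),c^0,\rho^0,8\gamma)$. Let $J=\lceil\log_2(6/\gamma^4)\rceil$.

- **(Main iteration)** Let $(B,c,\rho,t)$ be the current trap. If $V=\{c\}$, output $c$. Otherwise put $\mathcal O=V\cap C(c,2\rho/\gamma^2)$ and proceed as follows.

  1. *Query.* Let $\tau$ be the centroid of $K$. Draw independent models $\hat h_1,\hat h_2$. For $i=1,2$, find $z^i\in\mathcal O$ such that
  $$\hat h_i(x,z^i)-\hat h_i(z^i,x)\ge\tau^\top(x-z^i)\qquad\text{for all }x\in\mathcal O.\tag{3.4}$$

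  2. *Trap.* Zoom $J$ times, with a fresh model each time, to obtain $(B',c',\rho',t')$. If $\|z^1-c'\|\le\gamma\rho/3$, discard this trap and run the scale search of Lemma 5.2 at $z^1$, using the current trap and $\hat h_2$. In case (a) of that lemma, output $z^1$. In case (b), zoom $J$ times from the trap it returns and call the result $(B',c',\rho',t')$.

  3. *Cut or freeze.* Let $z$ be whichever of $z^1,z^2$ is farther from $c'$, and let $e=(c'-z)/\|c'-z\|$. If the range of $v^\top e$ over $v\in K$ has length at least $100r^2\gamma$, *cut*:
  $$K\leftarrow\{v\in K:(v-\tau)^\top e\ge-10r\gamma\}.$$
  Otherwise *freeze* $e$: replace $V$ by $\{x\in V:e^\top(x-c')=0\}$ and reset $K$. In either case, continue with the trap $(B',c',\rho',t')$.

Problem (3.4) is one convex subproblem. Indeed, $\hat h_i(z,x)-\hat h_i(x,z)+\tau^\top(x-z)$ is convex in $z$, concave in $x$, and skew-symmetric. Its saddle value on $\mathcal O\times\mathcal O$ is therefore zero, and an optimal $z$ satisfies (3.4).

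The two queries address the statistical obstacle. A model may be inaccurate at its own solution, but it is accurate at the other model's solution with high probability. Taking the farther point in step 3 makes this weaker accuracy sufficient.

## 4. Implicitly convex-concave functions at finite scales

In this section $h$ is any member of $\mathcal H$, and $F(x)=h(x,x)$.

### 4.1. A monotone operator

A *multiplier pair* $(p,q)$ at $x$ consists of a subgradient $p$ of $h(\cdot,x)$ and a supergradient $q$ of $h(x,\cdot)$, both at $x$. Generalized criticality concerns the sums $p+q$. We use the differences:

$$T(x)\triangleq\{p-q:(p,q)\text{ is a multiplier pair at }x\}.$$

This is the diagonal restriction of Rockafellar's monotone operator [22]. Every $v\in T(x)$ has $\|v\|_1\le2$.

Let $(p,q)$ and $(p',q')$ be multiplier pairs at $x$ and $x'$. Then

$$F(x)+p^\top(x'-x)\le h(x',x)\le F(x')+q'^\top(x-x').$$

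These inequalities, and their counterparts with the points exchanged, give

$$(p+q')^\top(x'-x)\le F(x')-F(x)\le(p'+q)^\top(x'-x)\tag{4.1}$$

and

$$v^\top(x-z)\ge h(x,z)-h(z,x)\qquad\text{for all }v\in T(x)\text{ and all }z.\tag{4.2}$$

### 4.2. A quantitative directional derivative formula

Fix $z$. For $\|e\|\le1$ and $\rho>0$, put

$$a^+_\rho(e)=\frac{h(z+\rho e,z)-h(z,z)}{\rho},\qquad a^-_\rho(e)=\frac{h(z,z)-h(z,z+\rho e)}{\rho}.$$

Both lie in $[-1,1]$ and are nondecreasing in $\rho$.

**Lemma 4.1.** *For $\|e\|,\|e'\|\le1$ and $0<\eta\le1$,*

$$a^+_\rho(e)-a^-_{\rho/\eta}(e')-2\eta\ \le\ \frac{h(z+\rho e,z+\rho e')-h(z,z)}{\rho}\ \le\ a^+_{\rho/\eta}(e)-a^-_\rho(e')+2\eta.$$

*Proof.* Let $u=z+\rho e'$. Convexity in the first argument and Lipschitz continuity in the second give

$$h(z+\rho e,u)-h(z,u)\le\eta\,[h(z+\rho e/\eta,u)-h(z,u)]\le\rho\,a^+_{\rho/\eta}(e)+2\eta\rho.$$

Adding $h(z,u)-h(z,z)=-\rho a^-_\rho(e')$ proves the upper bound. The lower bound is symmetric. ∎

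Letting $\rho\downarrow0$ and then $\eta\downarrow0$ shows that $F$ is directionally differentiable. It also recovers the sum formula in [16, Proposition 4.3].

### 4.3. Critical scales

We next identify finitely many scales between which $F$ is nearly positively homogeneous about $z$. The function

$$H(d)=h(z+d,z)-h(z,z+d)$$

is convex and 2-Lipschitz, with $H(0)=0$. Let $H^*$ be its conjugate. Put $\gamma'=\gamma/r$. Let $W$ be a Euclidean $\sqrt{\gamma'}$-net of the sphere $\{|w|=3\}$, with $O_r(\gamma^{-(r-1)/2})$ points. The *critical scales* are

$$s(w,k)=\inf\{H^*(v):|v-w|^2\le k\gamma'\}\in[0,\infty],\qquad w\in W,\quad1\le k\le\lceil25/\gamma'\rceil.$$

Each is the value of one convex subproblem, and $s(w,k)$ is nonincreasing in $k$.

**Lemma 4.2.** *Suppose $0<s<s'$ and no critical scale lies in $(s,s']$. For every $\|e\|\le1$, the quotient $[F(z+\rho e)-F(z)]/\rho$ varies by at most $12\gamma$ over $s/\gamma\le\rho\le\gamma s'/4$.*

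*Proof.* The sets $P=\{H^*\le s\}\subset P'=\{H^*\le s'\}$ are nonempty compact convex subsets of $\{|v|\le2\}$. We compare them by Dudley's method [4]. All distances in this comparison are Euclidean. Put

$$g(w)=\operatorname{dist}^2(w,P)-\operatorname{dist}^2(w,P').$$

For $w\in W$, let $k=\lceil\operatorname{dist}^2(w,P')/\gamma'\rceil$. Then $s(w,k)\le s'$, so $s(w,k)\le s$. Hence $g(w)\le\gamma'$.

The gradient of $g$ is twice a difference of projections, so it is 4-Lipschitz and has norm at most 8. At a maximizer $w^*$ of $g$ on the sphere, it equals $\mu w^*$ with $|\mu|\le8/3$. On the sphere, $w^{*\top}(w-w^*)=-|w-w^*|^2/2$, and thus $g(w)\ge g(w^*)-4|w-w^*|^2$. Taking a nearest net point gives $g(w^*)\le5\gamma'$.

Let $v'\in P'\setminus P$, and let $v$ be its projection onto $P$. The ray from $v$ through $v'$ meets the sphere at a point $w$ with $|w-v'|\ge1$. Therefore

$$5\gamma'\ge g(w)\ge|w-v|^2-|w-v'|^2\ge2|v-v'|.$$

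So every $v'\in P'$ has a partner $v\in P$ with $v^\top e\ge v'^\top e-3\gamma$.

Put $\rho_-=s/\gamma$ and $\rho_+=s'/4$. Any $v'\in\partial H(\rho_+e)$ has $H^*(v')\le4\rho_+$, so $v'\in P'$. With its partner $v$,

$$\frac{H(\rho_+e)}{\rho_+}\le v'^\top e\le v^\top e+3\gamma\le\frac{H(\rho_-e)}{\rho_-}+4\gamma.$$

Since $H(\rho e)/\rho=a^+_\rho(e)+a^-_\rho(e)$, each summand grows by at most $4\gamma$ on $[\rho_-,\rho_+]$. Lemma 4.1 with $\eta=\gamma$ now places all the stated quotients within $6\gamma$ of $a^+_{\rho_-}(e)-a^-_{\rho_-}(e)$. ∎

## 5. Convergence analysis

We return to the setting of section 3, where $h$ is the mean function.

### 5.1. Some lemmas

**Lemma 5.1.** *For fixed $z$ and $\delta\in(0,1)$, a sample size $N=O(\gamma^{-2}[r\log(1/\gamma)+\log(1/\delta)])$ makes a model accurate at $z$ with probability at least $1-\delta$.*

*Proof.* We must estimate, uniformly within $\gamma$, the means of the random variables

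$$Z_{\rho,e,e'}=[h(z+\rho e,z+\rho e',\xi)-h(z,z,\xi)]/\rho,\qquad\rho>0,\quad\|e\|,\|e'\|\le1.$$

Let $\eta$ be a small constant multiple of $\gamma$. We cover this family by $\eta^{-O(r)}$ brackets, that is, pairs of uniformly bounded lower and upper functions, of mean width $O(\eta)$. Hoeffding's inequality and a union bound over their endpoints then prove the lemma.

Replacing $e,e'$ by points of an $\eta$-net changes $Z$ by at most $2\eta$. So fix $e,e'$, and form $a^\pm$ for $h(\cdot,\cdot,\xi)$. The function $\rho\mapsto\mathbf E[a^+_\rho(e)+a^-_\rho(e')]$ extends continuously to $[0,\infty]$. It is nondecreasing, with values in $[-2,2]$. Split $[0,\infty]$ into $O(1/\eta)$ intervals $[\rho_1,\rho_2]$ on which it grows by at most $\eta$.

For $\rho_1\le\rho\le\eta\rho_2$, Lemma 4.1 gives the single bracket

$$a^+_{\rho_1}(e)-a^-_{\rho_2}(e')-2\eta\le Z_{\rho,e,e'}\le a^+_{\rho_2}(e)-a^-_{\rho_1}(e')+2\eta,$$

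of mean width at most $5\eta$. If $\rho_2$ is finite, the remaining range $[\eta\rho_2,\rho_2]$ needs $O(\eta^{-1}\log(1/\eta))$ brackets, because $Z$ is 4-Lipschitz in $\log\rho$. ∎

The next procedure crosses arbitrarily many scales at bounded cost.

**Lemma 5.2** (scale search). *Let $(B,c,\rho,t)$ be a trap in $V$, let $z\in V$ satisfy (3.3), and let $\hat h$ be accurate at $z$. With $O_r(\gamma^{-(r-1)/2}\log^2(1/\gamma))$ convex subproblems, one can either*

(a) *conclude that $F'(z;d)\ge-(t+31\gamma)\|d\|$ for all $d\in V_0$; or*

(b) *find a trap $(\tilde B,\tilde c,\tilde\rho,t+62\gamma)$ with $\tilde B\subset B$, $\tilde\rho\le4\rho$, and $F(\tilde c)\le F(z)-4\gamma\tilde\rho$.*

*Proof.* Put $\rho_j=2^{1-j}\rho$ and

$$S_j=\max\{[\hat F(z)-\hat F(x)]/\rho_j:\ x\in V\cap B,\ \|x-z\|=\rho_j\},$$

with $\max\emptyset=-\infty$. To *test* $j$, apply Lemma 3.1 on the $2r$ facets of $C(z,\rho_j)$ to find a point $x^j$ whose quotient is at least $S_j-\gamma$. Call $j$ *steep* if this quotient exceeds $t+17\gamma$, and *flat* otherwise. A flat index has $S_j\le t+18\gamma$. The index 0 is flat because its feasible set is empty.

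Use the critical scales of $\hat h$ at $z$. Assign the index $j$ to a critical scale in $(\rho_{j+1},\rho_j]$, and ignore the values 0 and $\infty$. We maintain $i<i'$, where $i$ is flat and $i'$ is steep or infinite, starting from $(0,\infty)$. An entry $s(w,k)$ is *active* if its index lies strictly between $i$ and $i'$.

We remove active entries by weighted medians, as in parametric search [18]. For each $w$, the active entries form a block of consecutive $k$, which bisection locates with $O_r(\log(1/\gamma))$ subproblems. Take the median index of each nonempty block. Let $j$ be the median of these indices, weighted by block length. Test $j$ and replace $i$ or $i'$ by it. At least a quarter of the active entries become inactive. After $O_r(\log(1/\gamma))$ repetitions, no critical scale lies in $(\rho_{i'},\rho_{i+1}]$, where $\rho_\infty=0$.

Let $m=\lceil\log_2(8/\gamma)\rceil$. For $i+m\le j\le i'-m$, we have $\rho_j\le\gamma\rho/4$, so (3.3) makes the constraint $x\in B$ redundant. By Lemma 4.2, $S_j$ varies by at most $12\gamma$ on this range.

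Now test those $j\in(i,i')$ with $j\le i+m$ or $j>i'-m$. If $i'=\infty$ and all are flat, then $S_j\le t+30\gamma$ for all large $j$. Accuracy at $z$ gives (a).

Otherwise let $j$ be the least steep index among $i'$ and those just tested. Either $j-1$ is flat, or it lies in the middle range and $i+m$ is flat. In both cases $S_{j-1}\le t+30\gamma$. Set

$$\tilde B=B\cap C(z,2\rho_j),\qquad\tilde c=x^j,\qquad\tilde\rho=4\rho_j.$$

Accuracy gives $F(\tilde c)\le F(z)-(t+16\gamma)\rho_j$. It remains to verify (3.2) for $x\in V\cap\partial\tilde B$. If $x\in\partial B$, then (3.3) gives

$$F(x)+t\|x-\tilde c\|\ge F(z)-t\rho_j\ge F(\tilde c)+16\gamma\rho_j.$$

Otherwise $\|x-z\|=2\rho_j$, so $\|x-\tilde c\|\ge\rho_j$ and

$$F(x)\ge F(z)-2(t+31\gamma)\rho_j\ge F(\tilde c)-(t+46\gamma)\rho_j.$$

Thus (3.2) holds at level $t+62\gamma$, which proves (b). ∎

The last lemma shows that a frozen direction can be ignored afterward.

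**Lemma 5.3.** *Let $(B,c,\rho,t)$ be a trap in $V$, and let $e\in V_0$ have $\|e\|=1$. Suppose $v^\top e$ varies by at most $w$ over all $v\in T(x)$ with $x\in V\cap C(c,2\rho/\gamma^2)$. Then*

$$|F(x+se)-F(x)|\le(t+8w+68\gamma)|s|\qquad\text{whenever }x,\ x+se\in V\cap B.$$

*Proof.* Fix $x\in V\cap B$ and put $R=\rho/\gamma^2$. For $|s|\le R$, choose a multiplier pair $(p,q)$ at $x+se$ and set $u(s)=(p+q)^\top e$. Let $m(s,s')$ denote the secant slopes of $s\mapsto F(x+se)$. By (4.1),

$$|m(s,s')-\tfrac12(u(s)+u(s'))|\le w/2.\tag{5.1}$$

For $0<|s|\le\gamma R$,

$$|m(s,R)-m(0,R)|=\frac{|s|\,|m(0,R)-m(0,s)|}{R-s}\le8\gamma.$$

Taking $s'=R$ in (5.1) shows that, for $|s|\le\gamma R$, the number $u(s)$ is within $w+16\gamma$ of $\kappa(x)\triangleq2m(0,R)-u(R)$. By (5.1) again, all secant slopes on $[-\gamma R,\gamma R]$ are within $\omega\triangleq2w+16\gamma$ of $\kappa(x)$.

The slopes $m(0,\gamma R)$ for the base points $x$ and $c$ differ by at most $4\rho/(\gamma R)=4\gamma$. Hence $|\kappa(x)-\kappa(c)|\le2\omega+4\gamma$.

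The line through $c$ meets $\partial B$ within distance $\rho$ on both sides. By (3.2), one of the two resulting secant slopes is at least $-t$ and the other is at most $t$. So $|\kappa(c)|\le t+\omega$. Adding these bounds gives $t+4\omega+4\gamma$, as claimed. ∎

### 5.2. Convergence theorems

Throughout, $\delta\in(0,\frac12]$.

**Theorem 5.4** (the TCS algorithm). *Consider the normalized problem of section 3 and let $0<\varepsilon\le\frac12$. For suitable $\gamma$ and $N$, with probability at least $1-\delta$ the algorithm outputs a point $z$ with $F'(z;d)\ge-\varepsilon\|d\|$ for all $d\in\mathbb R^r$, using*

$$O\Big(\frac{r^9}{\varepsilon^2}\log^7\frac r{\varepsilon\delta}\Big)\text{ samples}\qquad\text{and}\qquad O_r\Big(\varepsilon^{-(r-1)/2}\log^{r+2}\frac1\varepsilon\Big)\text{ convex subproblems.}$$

*If $h$ itself is used as every model, the conclusion is deterministic.*

**Theorem 5.5** (implicitly convex-concave recourse). *Assume (A) and (B), and let $0<\varepsilon\le L/2$. With probability at least $1-\delta$, an $\varepsilon$-d-stationary point of (2.1) can be computed from*

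$$O\Big(\frac{n_1^9L^2}{\varepsilon^2}\log^7\frac{n_1L}{\varepsilon\delta}\Big)\text{ samples}$$

*with $O_{n_1}\big((L/\varepsilon)^{(n_1-1)/2}\log^{n_1+2}(L/\varepsilon)\big)$ convex subproblems.*

**Theorem 5.6** (bi-parameterized quadratic recourse). *Assume (A) and (C). There are constants $L,\beta>0$ such that, almost surely, $\psi(\cdot,\xi)$ is $L$-Lipschitz on $X$ and, for every $x\in X$, problem (2.2) has a solution with*

$$\|y\|\le\beta,\qquad\|G_0(\xi)^\top y\|_1\le L.\tag{5.2}$$

*Given such constants and $0<\varepsilon\le L/2$, an $\varepsilon$-d-stationary point of (2.1) can be computed, with probability at least $1-\delta$, from*

$$O\Big(\frac{L^2}{\varepsilon^2}\Big[n_1(n_2+\ell)+\log\frac1\delta\Big]\Big)\text{ samples}$$

*with $O_r\big((L/\varepsilon)^{(r-1)/2}\log^{r+2}(L/\varepsilon)\big)$ convex subproblems.*

Theorem 5.6 uses none of the additional matrix conditions (D), (E), and (F) of [16]. For a single price variable, it needs $O(\log^3(L/\varepsilon))$ subproblems.

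### 5.3. Proof of Theorem 5.4

We show that the cuts are valid, bound their number, verify the output, and finally account for sampling. In Steps 1–3, assume that each zoom model is accurate at its pivot, that $\hat h_1$ is accurate at $z^2$, and that $\hat h_2$ is accurate at $z^1$. We argue while the levels are at most 1. The choice of $\gamma$ in Step 3 ensures that they remain so.

*Step 1.* We prove the following invariant.

> For every $x\in\mathcal O$ and $v\in T(x)$, the polytope $K$ contains the Euclidean ball in $V_0$ of radius $\gamma/\sqrt r$ centered at the orthogonal projection of $v$.

It holds after a reset, since $|v|\le2$. Consider an iteration that does not stop. Let $\tilde\rho\le4\rho$ be the size of the trap from which the retained $J$ zooms began. Then

$$\lambda\triangleq\|c'-z\|\ge\|c'-z^1\|\ge\gamma\tilde\rho/3.$$

If the scale search was not called, this is the test in step 2 of the algorithm. If it was called, its hypothesis (3.3) holds by Lemma 3.2(b). Lemmas 5.2(b) and 3.2(b) then give $F(c')\le F(z^1)-2\gamma\tilde\rho$, so $\|c'-z^1\|\ge\gamma\tilde\rho$.

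The next set $\mathcal O'$ has center $c'\in B$ and radius

$$2^{1-J}\tilde\rho/\gamma^2\le\gamma^2\tilde\rho/3\le\min\{\gamma\lambda,\rho\}.$$

Hence $\mathcal O'\subset\mathcal O$.

Let $z'$ be the other query point, and take $x\in\mathcal O'$ and $v\in T(x)$. Because $z$ is the farther query point from $c'$, both $\|x-z'\|$ and $\|z-z'\|$ are at most $2\lambda$. The model defining $z$ is accurate at $z'$. Thus (4.2), (3.1), and (3.4) give

$$v^\top(x-z)\ge h(x,z)-h(z,x)\ge\tau^\top(x-z)-4\gamma\lambda.$$

Since $\|v-\tau\|_1\le2+3r$ and $\|x-c'\|\le\gamma\lambda$, we obtain

$$(v-\tau)^\top e\ge-(6+3r)\gamma\ge-9r\gamma.$$

Moving $v$ within the stated ball changes the left side by at most $\gamma$. So a cut preserves the invariant.

*Step 2.* By Grünbaum's theorem [9], a halfspace bounded by a hyperplane through the centroid contains at most a fraction $1-\exp(-1)$ of the volume of $K$. A cut retains such a halfspace and an adjacent slab.

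In dimension $k$, a slab occupying a fraction $\theta$ of the width of a convex body contains at most a fraction $k\theta$ of its volume. This follows by inscribing two cones over a largest parallel section. Here $\theta\le1/(10r)$. Each cut therefore retains at most $1-\exp(-1)+\frac1{10}<\frac34$ of the volume.

By Step 1, there are at most $r\log_{4/3}(3r/\gamma)$ cuts between resets. There are at most $r$ freezes. The algorithm thus stops within

$$I=O(r^2\log(r/\gamma))$$

iterations. Every level is at most $8\gamma+I(30J+62)\gamma=O(r^2\gamma\log^2(r/\gamma))$.

*Step 3.* Let $z$ now denote the output and $V$ the final subspace. The point $z$ is interior to the boxes of all the retained traps. Let $e_1,\dots,e_k$ be the frozen directions in order. They are orthogonal to one another and to $V_0$.

When $e_j$ was frozen, the invariant supplied the hypothesis of Lemma 5.3 with $w=100r^2\gamma$. Together with Lemma 5.2(a), this gives a number $\sigma=O(r^2\gamma\log^2(r/\gamma))$ with two properties:

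- $F'(z;d_0)\ge-\sigma\|d_0\|$ for all $d_0\in V_0$. This is trivial if $V=\{z\}$.
- Near $z$, on $V+\operatorname{span}(e_j,\dots,e_k)$, the function $F$ is $\sigma$-Lipschitz along $e_j$.

Write any $d\in\mathbb R^r$ as $d_0+d_1+\dots+d_k$, with $d_0\in V_0$ and $d_j$ parallel to $e_j$. For small $s>0$, move from $z$ to $z+sd$ by the steps $sd_0,sd_k,\dots,sd_1$. There are at most $r$ nonzero orthogonal components, so

$$F'(z;d)\ge-\sigma\sum_j\|d_j\|\ge-\sigma\sqrt r\,|d|\ge-\sigma r\|d\|.$$

Choose $\gamma=c_0\varepsilon/[r^3\log^2(2r/\varepsilon)]$ with a small absolute constant $c_0$. Then $\sigma r\le\varepsilon$ and all levels are at most 1.

*Step 4.* Abort the algorithm if a step fails or the count $I$ is exceeded. It then draws at most $I(2J+2)$ models. Conditional on the past, each model is independent of the point at which it must be accurate. In particular, $z^2$ is independent of $\hat h_1$, and $z^1$ is independent of $\hat h_2$.

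Apply Lemma 5.1 with failure probability $\delta/[I(2J+2)]$. A union bound shows that the assumptions of Steps 1–3 hold with probability at least $1-\delta$. The total number of samples is $I(2J+2)N$. Each iteration uses $O_r(\gamma^{-(r-1)/2}\log^2(1/\gamma))$ subproblems. Substituting $\gamma$ gives the stated bounds. ∎

### 5.4. Proofs of Theorems 5.5 and 5.6

*Proof of Theorem 5.5.* Take $r=n_1$ and define

$$h(x,z,\xi)=\frac1{4L}\min_{x'\in X}\max_{z'\in X}\big[\varphi(x')+\bar\psi(x',z',\xi)+L\|x-x'\|-L\|z-z'\|\big]+\frac34\operatorname{dist}(x,X).$$

Both partial optimizations preserve convexity-concavity, and $h(\cdot,\cdot,\xi)\in\mathcal H$. We have $F=F_0+\frac34\operatorname{dist}(\cdot,X)$, where $F_0$ is $\frac12$-Lipschitz and equals $\zeta/(4L)$ on $X$. Hence $C(c^0,3\Delta)$ is a starting cube for any $c^0\in X$.

Apply Theorem 5.4 with tolerance $\varepsilon/(4L)$. Outside $X$, the slope of $F$ toward a nearest point of $X$ is at most $-\frac14$. So the output lies in $X$ and satisfies (2.3). ∎

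*Proof of Theorem 5.6.* We first recall the piecewise quadratic structure of

$$\vartheta(c,b)=\min\{c^\top y+\tfrac12y^\top Qy:Dy\ge b\}.$$

For $\mathcal I\subset\{1,\dots,\ell\}$, consider the triples $(y,\lambda,s)$ with $\lambda\ge0$ supported on $\mathcal I$ and $s\ge0$ supported on its complement. Map them linearly to

$$(c,b)=(D^\top\lambda-Qy,\ Dy-s).$$

By the optimality conditions, the $2^\ell$ image cones cover the set where $\vartheta$ is finite. Each is a subspace plus a cone with $\ell$ generators, so it has at most $2^\ell$ facets. On a cone of triples, the quadratic form $c^\top y+\frac12y^\top Qy$ equals $\vartheta(c,b)$ and hence is constant on the fibers of the map. It therefore defines a quadratic form on the image cone.

Consequently $\vartheta$ is Lipschitz on bounded subsets of its convex domain. Hoffman's bound gives solutions whose norms are at most a constant times $\|(c,b)\|$. Since the data are bounded, $L$ and $\beta$ exist.

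Next we reduce to finitely many scenarios. The inequality $\psi(x',\xi)-\psi(x,\xi)>a\kappa$ is a Boolean combination of $2^{O(n_2+\ell)}$ polynomial inequalities of degree at most two in $(x,x',\kappa)$. A class defined by $M$ such inequalities in $k$ parameters has VC dimension $O(k\log(2M))$ [7]. Thus the functions

$$\xi\mapsto[\psi(x',\xi)-\psi(x,\xi)]/\|x'-x\|$$

are bounded by $L$ and have VC-subgraph dimension $d=O(n_1(n_2+\ell))$. For such a class, sample means are uniformly within $O(L\sqrt{(d+\log(1/\delta))/N})$ of their means, with probability at least $1-\delta$ [26].

With the stated sample size, $\zeta_N-\zeta$ is therefore $(\varepsilon/2)$-Lipschitz on $X$, where $\zeta_N$ is the sample average objective. Compare the qualitative laws in [24]. It suffices to find an $(\varepsilon/2)$-d-stationary point of $\zeta_N$.

Define

$$h(z,u)=\frac1{3L}\min\Big\{\varphi(x)+3L\|\Pi x-z\|+\frac1N\sum_{s=1}^N\Big([f(\xi^s)+G_0(\xi^s)u]^\top y^s+\tfrac12y^{s\top}Qy^s\Big)\Big\}.\tag{5.3}$$

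The minimum is over the compact convex set on which $x\in X$ and each $y^s$ is feasible for $(x,\xi^s)$ and satisfies (5.2). Then $h\in\mathcal H$, and $3LF(\Pi x')\le\zeta_N(x')$ for every $x'\in X$.

If $x$ belongs to a minimizer for $h(z,z)$, reusing that minimizer gives

$$F(z+\alpha(\Pi x-z))\le F(z)-\tfrac23\alpha\|\Pi x-z\|,\qquad0\le\alpha\le1.\tag{5.4}$$

For $c^0\in\Pi X$, the case $\alpha=1$ yields $F(z)\ge F(c^0)-2\Delta+\frac23(\|z-c^0\|-\Delta)$. So $C(c^0,4\Delta)$ is a starting cube.

Apply the deterministic form of Theorem 5.4 with tolerance $\varepsilon/(6L)$. At its output $z$, solve (5.3) with $u=z$ to obtain $x$. By (5.4), $\Pi x=z$, and hence $3LF(z)=\zeta_N(x)$. Thus $3LF(\Pi\,\cdot)$ is a minorant of $\zeta_N$ that touches it at $x$, and

$$\zeta_N'(x;x'-x)\ge3LF'(z;\Pi(x'-x))\ge-\tfrac\varepsilon2\|x'-x\|.\qquad∎$$

## 6. Bit complexity and lower bounds

The sample exponent cannot be improved. Take $X=[-1,1]$, $\varphi=0$, and $\psi(x,\xi)=\min\{\xi xy:y=1\}$, where $\xi=\pm1$ has mean $\pm2\varepsilon$. The only $\varepsilon$-d-stationary point is the endpoint opposite in sign to the mean. Identifying that sign with probability $\frac23$ requires $\Omega(\varepsilon^{-2})$ samples.

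We now turn to running time. A *rational instance* satisfies (A) and (C) and has a polytope $X$, a convex quadratic $\varphi$, and an explicit finite list of scenarios and probabilities. All data are rational, including $\Pi$, the bounds $L,\beta$, and $\varepsilon\in(0,L/2]$. Let $\mathcal L$ be their total encoding length.

**Theorem 6.1.** *For fixed $r$, an $\varepsilon$-d-stationary point of a rational instance can be computed deterministically in time $(L/\varepsilon)^{(r-1)/2}\,\mathrm{poly}(\mathcal L)$.*

*Proof.* We use zooms followed by rounding. Define $h$ by (5.3), with the scenario probabilities as weights, and put $\varepsilon'=\varepsilon/(6L)$. By the preceding proof, it suffices to find $z$ with $F'(z;d)\ge-\varepsilon'\|d\|$ for all $d$. Take a rational starting cube with $\rho^0\ge1$.

The function $F$ is the value of a rational convex quadratic program whose cost and right-hand side are affine in $z$. Apply the piecewise description of $\vartheta$ and Cramer's rule. They give a computable integer $M=2^{\mathrm{poly}(\mathcal L)}$ and a finite arrangement of hyperplanes with two properties:

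- Each hyperplane has integer coefficients and a normal of 1-norm at most $M$.
- On each cell, $F$ is quadratic, with second derivatives along unit vectors bounded in absolute value by $M$.

Zoom $\bar k$ times in $V=\mathbb R^r$, using $h$ as the model and $\gamma=\varepsilon'/(100\bar k)$. This gives traps $(B_k,c^k,2^{-k}\rho^0,t_k)$ with $t_k\le\varepsilon'/2$.

The subproblems in Lemma 3.1 are convex quadratic programs. Indeed, (5.3) depends on $u$ through a term $u^\top q$, with $q$ linear in the variables $y^s$. Interchanging minimum and maximum replaces this term by $w^\top q+\frac\rho2\sum_{j\ne i}q_j^2$. The proof of Lemma 3.2 allows a further error of $\gamma\rho/2$. We may therefore round each candidate, within its box-shaped piece, to a rational grid of mesh $\gamma\rho/6$ or finer. All numbers then have length $\mathrm{poly}(\mathcal L,\bar k)$.

Let $U=\lceil12M/(\gamma\varepsilon')\rceil$. Simultaneous Diophantine approximation [14] finds, in polynomial time, an integer $1\le m\le2^{r^2}U^r$ and a point $z\in m^{-1}\mathbb Z^r$ with

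$$\|z-c^{\bar k}\|\le1/(mU).$$

A hyperplane of the arrangement that misses $z$ is at distance at least $1/(mM)$ from it. Hence $F$ is quadratic on every segment from $z$ of length at most $\lambda=\varepsilon'/(2mM)$. On such a segment, the initial slope and the secant slope differ by at most $\varepsilon'/4$.

Since $\log U=\mathrm{poly}(\mathcal L)+O(\log\bar k)$, we can fix $\bar k=\mathrm{poly}(\mathcal L)$ in advance so that $2^{-\bar k}\rho^0\le\lambda$. Some trap $k$ then has size $\rho\in[\lambda/2,\lambda]$, and $\|z-c^{\bar k}\|\le\gamma\rho/3$. By (3.3), every ray from $z$ meets $\partial B_k$ within distance $\lambda$, with secant slope at least $-\varepsilon'/2$. This proves the required bound on $F'(z;\cdot)$.

The number of quadratic programs is $\bar k\cdot O_r(\gamma^{-(r-1)/2})$, and each is solvable in polynomial time. ∎

The strong exponential time hypothesis (SETH) [11] implies that, for every $c<2$, satisfiability of CNF formulas in $n$ variables cannot be decided in time $c^n$ times a polynomial in the formula size.

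**Theorem 6.2.** *The following statements hold already for one scenario, linear $\varphi$, $Q=0$, $A=0$, and $L=4r$.*

(a) *Fix $r\ge2$ and $0\le\alpha<(r-1)/2$. Under SETH, no deterministic algorithm finds an $\varepsilon$-d-stationary point of every rational instance in time $(L/\varepsilon)^\alpha\,\mathrm{poly}(\mathcal L)$.*

(b) *For $r=2$, finding an exact directional stationary point is NP-hard.*

(c) *If $r$ is part of the input, finding an $\varepsilon$-d-stationary point is NP-hard even when $L/\varepsilon$ is polynomially bounded.*

*Proof.* The construction uses a deformed cube whose vertices project onto a parabola, as in [6]. See [21] for hardness of global minimization with one concave direction.

Let $k=r-1$. Take a CNF formula in $n=km$ variables, padding if necessary, and index its variables by pairs $(j,i)$ with $j\le k$ and $i\le m$. Fix a rational $\theta\in(0,\frac12)$ and put $\nu=1-2\theta$. For $y\in\mathbb R^n$, with $y_{j0}=0$, define

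$$a_{ji}=y_{ji}-\theta y_{j,i-1},\qquad b_{ji}=1-\theta y_{j,i-1}-y_{ji}.$$

The polytope $Y=\{y:a_{ji},b_{ji}\ge0\text{ for all }j,i\}$ lies in $[0,1]^n$. On it, $a_{ji}+b_{ji}\ge\nu$. Put

$$l(y)=\sum_{j,i}\theta^{2(m-i)}a_{ji},\qquad w(y)=(y_{1m},\dots,y_{km}).$$

Since $a_{ji}b_{ji}=a_{ji}-y_{ji}^2+\theta^2y_{j,i-1}^2$, telescoping gives

$$g(y)\triangleq l(y)-|w(y)|^2=\sum_{j,i}\theta^{2(m-i)}a_{ji}b_{ji}\ge0\qquad\text{on }Y.$$

Give a positive literal the value $a_{ji}$ and a negative literal the value $b_{ji}$. Let $Y'\subset Y$ be the polytope on which the literal values in each clause sum to at least $\nu$. Put $\kappa=\theta^{2m}\nu^2/(4n)$.

A satisfying assignment gives a point of $Y'$ with $g=0$: set $b_{ji}=0$ for true variables and $a_{ji}=0$ for false ones. In particular, after solving one linear program we may assume $Y'\ne\emptyset$.

If the formula is unsatisfiable, then $g\ge2\kappa$ on $Y'$. To see this, declare $(j,i)$ true when $a_{ji}\ge b_{ji}$. Some clause is violated, and each of its literals has value $\min(a_{ji},b_{ji})$. One of these minima is at least $\nu/n$, and the corresponding maximum is at least $\nu/2$.

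Now take the polytope $X=\{(t,u):0\le t\le1,\ u\in tY'\}$ and the functions

$$\varphi(t,u)=l(u)-\kappa t,\qquad\psi(t,u)=\min_{y\in Y}\,[\,t\,l(y)-2w(u)^\top w(y)\,].$$

The costs depend only on the $r$ coordinates $(t,w(u))$, and $L=4r$, $\beta=1$ are valid bounds. For $u\in Y'$,

$$\zeta(t,tu)=t\Big[g(u)-\kappa+\min_{y\in Y}\big(g(y)+|w(y)-w(u)|^2\big)\Big].$$

Let $0\le\varepsilon\le\kappa/2$. If the formula is satisfiable, some ray from the origin has slope $-\kappa$, so the origin is not $\varepsilon$-d-stationary. If it is unsatisfiable, every nonzero $x\in X$ has $\zeta'(x;-x)=-\zeta(x)\le-\kappa\|x\|$, so only the origin is $\varepsilon$-d-stationary. Any such point therefore decides satisfiability.

For (a), take $\varepsilon=\kappa/2$. The supposed running time is $(\theta^{-2\alpha/k})^n$ times a polynomial. Since $2\alpha<k$, the base is below 2 when $\theta$ is close to $\frac12$. For (b), take $k=1$ and $\varepsilon=0$. For (c), take $m=1$, $\theta=\frac14$, and $\varepsilon=\kappa/2$, so that $L/\varepsilon=O(n^2)$. ∎

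## 7. Conclusions

A uniformly Lipschitz convex-concave lifting makes $\varepsilon$-directional stationarity attainable on a compact convex set, with bounded numbers of samples and convex subproblems, for every distribution. For bi-parameterized quadratic recourse, the accuracy exponent depends only on the rank of the cost parameterization. For rational finite-scenario instances of fixed rank $r\ge2$, it is exactly $(r-1)/2$ under SETH.

These results have limits. The constants in the subproblem counts grow at least exponentially with the rank or dimension, and we make no claim of practical efficiency. The guarantee concerns the returned point, and limits of $\varepsilon$-d-stationary points need not be directionally stationary. Theorem 6.2 bounds running time rather than the number of arbitrary convex subproblems. We have not determined the best dependence on $n_1$ in Theorem 5.5, nor whether a rank reduction like that of Theorem 5.6 holds for general nonlinear recourse.
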